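\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Learning rates accelerate the Heun scheme on quadratics but not on convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ayadi and Turinici used the Heun discretization of the gradient flow to tune the learning rate of gradient descent. We ask how fast the Heun scheme itself can minimize a loss when its learning rates are chosen as well as possible, even with full knowledge of the loss. On quadratics the best worst-case error after $n$ steps is of order $n^{-3/2}$, and condition number $\kappa$ costs $\kappa^{2/3}\log(1/\varepsilon)$ steps. We find the corresponding exponent for every explicit Runge-Kutta scheme whose real stability set is an interval. On smooth convex losses there is no acceleration: for each $n$, a single loss forces an error of order $1/n$ for all learning rates, and the strongly convex case costs $\kappa\log(1/\varepsilon)$ steps. The $1/n$ barrier holds for every explicit Runge-Kutta scheme with nonnegative coefficients and nodes in $[0,1]$, except the Euler scheme. All these bounds are sharp up to constants.
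\end{abstract}

\section{Introduction and related literature}

The choice of learning rates can change the order of convergence of a gradient method. With a constant rate, $n$ steps of gradient descent leave an error of order $1/n$ on a smooth convex loss. Chebyshev rates improve this to $n^{-2}$ on quadratics \cite{young}, and the silver rates give $n^{-\log_2(1+\sqrt2)}$ on all smooth convex losses \cite{silver,gsw}. Following a series of lower bounds \cite{machen,jcy,yeliu}, Jeong and Hong \cite{jh} proved that the silver rate is optimal for schedules fixed in advance; adaptive rules can do better \cite{adaptive}. The accelerated schedules rely on occasional steps far beyond the stability limit.

Gradient descent is also the Euler scheme for the flow $X'(t)=-\nabla f(X(t))$, which suggests trying other schemes. Ayadi and Turinici \cite{at} introduce a stochastic Heun scheme and compare it with the Euler step to estimate, on a quadratic model, the largest stable learning rate. Their algorithm SGD-G2 then advances by an Euler step. They point out that the second order update is available from the same two gradients, and leave it aside \cite[Remark 1]{at}. This raises a question: \emph{if one keeps the Heun update, how much can the best possible rule for the learning rate achieve?}

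Table~\ref{tab} gives the answer. On the quadratic model the Heun scheme accelerates, with an exponent of its own. On general convex losses no rule beats a constant learning rate by more than a constant factor in the number of steps. In our lower bounds the loss is fixed \emph{before} the learning rates, so they cover schedules, adaptive controllers, random rates and line searches at once. The $1/n$ barrier extends to the midpoint, extragradient and classical fourth order schemes. It even holds for gradient descent if each learning rate must be used twice in a row.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Losses & Quantity & Euler (known) & Heun (here)\\
\midrule
convex quadratic & error & $n^{-2}$ & $n^{-3/2}$\\
strongly convex quadratic & steps$/\log\frac1\varepsilon$ & $\kappa^{1/2}$ & $\kappa^{2/3}$\\
smooth convex & error & $n^{-1.271\ldots}$ & $n^{-1}$\\
smooth strongly convex & steps$/\log\frac1\varepsilon$ & $\kappa^{0.786\ldots}$ & $\kappa$\\
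\bottomrule
\end{tabular}
\caption{Optimal worst-case orders. The Euler column refers to schedules fixed in advance. The Heun column is attained by such schedules and cannot be improved by any choice of learning rates.}
\label{tab}
\end{table}

Two earlier works are close to our proofs. Jung, Cho and Yun \cite{jcy} bound gradient descent from below with a chain of one-sided Huber functions, activated one by one at selected long steps of a given schedule; Ma and Chen \cite{machen} also select long steps. We use a chain of this type. The new ingredients are an amplification that takes place \emph{inside} a Runge-Kutta step, and a weighted sum of chains that removes the dependence on the schedule. For quadratics we follow an idea of Wu, Zheng, Cai and Luo \cite{wu}. They treat the extragradient method on bilinear games with power-law step sizes, a Mellin integral and a dual power-law measure, and determine its rate up to a factor $n^{\varepsilon}$. We treat general stability polynomials on a real spectrum and work at the critical exponent, with no such loss.

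Mixtures of long and short steps have also been used for stiff equations \cite{ejl}. Other accelerated Runge-Kutta optimizers discretize a second order equation \cite{zmsj} or let the number of stages grow with $\kappa$ \cite{evvz}. Here the flow and the scheme are fixed.

Section~\ref{sec:not} sets the notations and explains the construction. Section~\ref{sec:theory} contains the theorems and their proofs, and section~\ref{sec:disc} discusses their scope.

\section{Notations}\label{sec:not}

For $0\le\mu<L$, let $\F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\R^d$, for any $d$. After a translation we assume that the minimum is $f(0)=0$. If $\mu>0$ we put $\kappa=L/\mu$.

An explicit Runge-Kutta scheme consists of a strictly lower triangular matrix $A=(a_{jk})$ and weights $b_j$ with sum $1$. Its nodes are $c_j=(A\one)_j$, where $\one=(1,\dots,1)^T$. A step with learning rate $h\ge0$ computes stages $Y_j$ and sends $X$ to $X^+$:
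\begin{equation}\label{rk}
Y_j=X-h\sum_{k<j}a_{jk}\nabla f(Y_k),\qquad X^+=X-h\sum_j b_j\nabla f(Y_j).
\end{equation}
We delete unused stages, that is, those from which no path of nonzero coefficients leads to a nonzero weight. We write $X_n$ for the result of $n$ steps from $X_0$ with learning rates $h_0,\dots,h_{n-1}\in[0,\infty)$. The Heun scheme has $a_{21}=1$ and $b=(\frac12,\frac12)$:
\[
X^+=X-\tfrac h2\big[\nabla f(X)+\nabla f\big(X-h\nabla f(X)\big)\big].
\]
The stochastic Heun scheme of \cite{at} reduces to it when all samples have the same loss, so our lower bounds apply to that scheme too.

Put
\[
A(z)=(I+zA)^{-1}A,\qquad b(z)^T=b^T(I+zA)^{-1}.
\]
The stability polynomial is
\[
R(z)=1-z\,b(z)^T\one=1+\sum_{l\ge1}(-z)^l\,b^TA^{l-1}\one,
\]
and $p$ denotes its degree. For a quadratic $f(X)=\frac12\langle BX,X\rangle$,
\begin{equation}\label{poly}
X_n=P(B)X_0,\qquad P(\lambda)=\prod_{k<n}R(h_k\lambda).
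\end{equation}

We call the scheme \emph{nonnegative} if $A\ge0$ and $b\ge0$ entrywise and all $c_j\le1$. For such a scheme the coefficients of $R$ involve no cancellation. Since every stage is used,
\begin{equation}\label{nil}
A^p=0,\qquad \rho:=b^TA^{p-1}\one\in(0,1].
\end{equation}
In particular $p=1$ only for the Euler scheme. A nonnegative scheme is \emph{strong stability preserving} (SSP, see \cite{kraai}) if $A(z)\ge0$ and $b(z)\ge0$ for all small $z\ge0$. This holds whenever all $b_j$ and all $a_{jk}$ with $k<j$ are positive, as for the Heun scheme.

The letters $c,C$ denote positive constants that depend only on the scheme and may change from line to line.

\subsection{The construction of the hard loss: the principle}

Here is an informal description for the Heun scheme. Take three coordinates $u,v,u'$, with $u$ displaced by $J$. A Huber term in $u-v$ turns this displacement into a constant force $G\approx J/S$ on $v$, lasting for a time $S$. Suppose that a step of length $H$ then occurs, and that a one-sided quadratic term in $v-u'$ begins just ahead of $v$. The predictor enters this term by $HG$ and returns a gradient of that size. The corrector multiplies it by $H$ once more. Thus $u'$ is displaced by about $H^2J/S$, where an Euler step would produce a displacement of only $HJ/S$. The process restarts from $u'$.

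Steps of length $H$ make up a significant part of the total time only if their spacing $S$ is not much larger than $H$. In that case each of them multiplies the error by almost $H$. The quadratic term has to be placed with precision about $H$, which leaves about $S/H$ possible positions. The gain is large enough to pay for an independent copy of the construction for each position.

\section{Theoretical results}\label{sec:theory}

\subsection{Quadratic losses}

Write $R(z)=\prod_{j=1}^p(1-z/z_j)$ and $\vartheta_j=|\arg z_j|\in[0,\pi]$.

\begin{theorem}[Optimal rates on quadratics]\label{thm:quad}
Suppose that $\{z\ge0:|R(z)|\le1\}$ is an interval $[0,z_*]$. Then the equation
\begin{equation}\label{alpha}
\sum_{j=1}^p|z_j|^{-\alpha}\cos\big(\alpha(\pi-\vartheta_j)\big)=0
\end{equation}
has a unique solution $\alpha\in(0,1)$. It satisfies $\alpha\ge\frac12$, with equality exactly when all $z_j$ are real and positive. Let $n\ge1$, $L>0$ and $\kappa\ge5$.
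\begin{enumerate}
\item[(i)] There are a quadratic $f\in\F_{0,L}$ and $X_0\ne0$ such that, for all learning rates,
\[f(X_n)\ge cL\|X_0\|^2n^{-1/\alpha}.\]
There are a quadratic $f\in\F_{L/\kappa,L}$ and $X_0\ne0$ such that, for all learning rates, $\|X_n\|\ge e^{-Cn/\kappa^\alpha}\|X_0\|$.
\item[(ii)] A schedule depending only on $n,L$ gives $f(X_n)\le CL\|X_0\|^2n^{-1/\alpha}$ on all quadratics in $\F_{0,L}$. A schedule depending only on $n,L,\kappa$ gives $\|X_n\|\le2e^{-cn/\kappa^\alpha}\|X_0\|$ on all quadratics in $\F_{L/\kappa,L}$.
\end{enumerate}
\end{theorem}

For the Heun scheme, $R(z)=1-z+z^2/2$ has roots $1\pm i$. Equation \eqref{alpha} becomes $\cos(3\pi\alpha/4)=0$, so $\alpha=2/3$.

Put $\psi=\log|R|$. The following lemma holds for every scheme and will be used again in section~\ref{sec:sum}.

\begin{lemma}\label{lem:quad}
(a) Let $\omega$ be a positive measure of mass $|\omega|>0$, with bounded density on a compact interval of $(0,\infty)$. There are a quadratic on $\R^{pn+1}$ with spectrum in this interval and a unit vector $X_0$ such that, for all learning rates,
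\[
\log\|X_n\|\ge\frac1{|\omega|}\sum_{k<n}\int\psi(h_k\lambda)\,d\omega(\lambda).
\]
(b) For all $z\ge0$ we have $\int_1^2\psi(zu)\,du\ge\log(2+z)-C$.
\end{lemma}

\begin{proof}
(a) Take the Gauss quadrature with $pn+1$ nodes for $\omega/|\omega|$. Use its nodes as eigenvalues and the square roots of its weights as coordinates of $X_0$. Since $\deg P^2\le2pn$, formula \eqref{poly} gives $\|X_n\|^2=|\omega|^{-1}\int P^2d\omega$. Apply Jensen's inequality.

(b) Consider $\int_1^2\log|1-\zeta u|\,du$ for complex $\zeta$. If $|\zeta|\le\frac14$, it is at least $-\log2$. Otherwise it equals
\[
\log|\zeta|+\int_1^2\log|u-1/\zeta|\,du\ge\log|\zeta|+\int_{-1/2}^{1/2}\log|u|\,du.
\]
In both cases it is at least $\log(2+|\zeta|)-C$. Sum over $\zeta=z/z_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
\emph{The exponent.} For $0<a<1$ and $|\arg\zeta|<\pi$, integration by parts and Euler's beta integral give
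\[
\int_0^\infty\log(1+\zeta t)\,t^{-a-1}dt=\frac{\pi\zeta^a}{a\sin\pi a}.
\]
The identity between the real parts extends to $\zeta<0$ by continuity. Therefore
\[
\Lambda(a):=\int_0^\infty\psi(t)\,t^{-a-1}dt=\frac{\pi}{a\sin\pi a}\sum_j|z_j|^{-a}\cos\big(a(\pi-\vartheta_j)\big).
\]
At $a=\frac12$ the sum is $\sum_j|z_j|^{-1/2}\sin(\vartheta_j/2)\ge0$, with equality exactly when all $\vartheta_j$ vanish. At $a=1$ it is $-\sum_j1/z_j=R'(0)=-1$. So it has a zero $\alpha\in[\frac12,1)$. As $\psi\le0$ on $[0,z_*]$ and $\psi>0$ beyond, the function $z_*^a\Lambda(a)$ is strictly decreasing. This proves uniqueness.

\emph{Lower bounds.} Scale to $L=1$ and put $\mu=1/\kappa$. Since $\Lambda(\alpha)=0$,
\[
\Phi(t):=\int_t^\infty\psi(u)u^{-\alpha-1}du=-\int_0^t\psi(u)u^{-\alpha-1}du .
\]
The first expression is nonnegative for $t\ge z_*$ and the second for $t\le z_*$. From the logarithmic growth of $\psi$ we get $0\le t^\alpha\Phi(t)\le C_1\log(2+t)$. Hence
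\[
\int_\mu^1\psi(h\lambda)\lambda^{-\alpha-1}d\lambda=h^\alpha\big(\Phi(h\mu)-\Phi(h)\big)\ge-C_1\log(2+h).
\]
Lemma~\ref{lem:quad}(b) gives $2\int_{1/2}^1\psi(h\lambda)\,d\lambda\ge\log(2+h)-C$. Let $\omega$ be the sum of $\lambda^{-\alpha-1}d\lambda$ on $[\mu,1]$ and $2C_1\,d\lambda$ on $[\frac12,1]$. Then $\int\psi(h\lambda)\,d\omega\ge-C$ for every $h\ge0$, and $|\omega|\ge\kappa^\alpha/2$. Lemma~\ref{lem:quad}(a) yields $\|X_n\|\ge e^{-Cn/\kappa^\alpha}$. The choice $\kappa=5n^{1/\alpha}$ gives $f(X_n)\ge\frac\mu2\|X_n\|^2\ge cn^{-1/\alpha}$.

\emph{Upper bounds.} We first show that, for a suitable integer $k_0$,
\begin{equation}\label{prod}
\prod_{k>k_0}\big|R\big((\nu/k)^{1/\alpha}\big)\big|\le\frac{C}{1+\nu^{1/\alpha}}\qquad(\nu\ge0).
\end{equation}
Let $\chi(y)=\psi(y^{-1/\alpha})$. Then $\int_0^\infty\chi=\alpha\Lambda(\alpha)=0$. Also $\chi(y)=-\frac p\alpha\log y+O(1)$ as $y\to0$, and $\chi(y)\sim-y^{-1/\alpha}$ as $y\to\infty$.

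For large $\nu$ put $\chi_\nu=\max(\chi,-p\log\nu)$. Near each of the finitely many points $y_0$ where $\chi=-\infty$ we have $\chi(y)\ge p\log|y-y_0|-C$. Thus $\int(\chi_\nu-\chi)=O(1/\nu)$. The zeros of $RR'$ divide $[1/\nu,\infty)$ into at most $2p$ intervals on which $\chi_\nu$ is monotone, and $|\chi_\nu|\le C\log\nu$ there. So its total variation on this half-line is $O(\log\nu)$. Finally $\int_{1/\nu}^\infty\chi=-\int_0^{1/\nu}\chi\le0$. Comparing the sum with the integral, we get for large $\nu$
\[
\sum_{k\ge1}\chi(k/\nu)\le\nu\int_{1/\nu}^\infty\chi_\nu+O(\log\nu)\le C_2\log\nu .
\]
The first $k_0$ terms add up to $\frac{k_0p}\alpha\log\nu+O(1)$. Taking $k_0p\ge\alpha C_2+1$ proves \eqref{prod} for large $\nu$. For bounded $\nu$ it follows from $|R(t)|\le e^{Ct}$.

Fix $\delta>0$ such that $-2t\le\psi(t)\le-t/2$ on $[0,\delta]$, and scale to $L=\delta$. Put $K=\lceil4\alpha/(1-\alpha)\rceil$. For $m>k_0$ use the learning rates
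\begin{equation}\label{schedule}
(m/k)^{1/\alpha}\quad(k_0<k\le m),\qquad\text{and $Km$ rates equal to }1.
\end{equation}
For $0\le\lambda\le\delta$,
\[
\sum_{k>m}\psi\big((m/k)^{1/\alpha}\lambda\big)\ge-\frac{2\alpha}{1-\alpha}\,m\lambda\ge Km\,\psi(\lambda).
\]
So the unit steps contract at least as much as the factors $k>m$ in \eqref{prod} with $\nu=m\lambda^\alpha$. This gives
\[
|P(\lambda)|\le\frac C{1+m^{1/\alpha}\lambda}\qquad(0\le\lambda\le\delta)
\]
in at most $(K+1)m$ steps. Further unit steps do not increase $|P|$.

For the first claim take $m=\lfloor n/(K+1)\rfloor$ and use $\lambda P(\lambda)^2\le Cm^{-1/\alpha}$. If $m\le k_0$, then $n$ is bounded and unit steps suffice. For the second claim take $m=\lceil C\kappa^\alpha\rceil$ so large that $|P|\le\frac12$ on $[\delta/\kappa,\delta]$. Repeat \eqref{schedule} as often as possible and finish with unit steps.
\end{proof}

\subsection{Convex losses}

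\begin{theorem}[No acceleration]\label{thm:main}
Consider a nonnegative scheme other than the Euler scheme. Let $n\ge1$, $L>0$ and $\kappa\ge5$.
\begin{enumerate}
\item[(i)] There are $f\in\F_{0,L}$ and $X_0\ne0$ such that
\[
f(X_n)\ge \frac{cL\|X_0\|^2}{n}\qquad\text{for all }(h_0,\dots,h_{n-1})\in[0,\infty)^n .
\]
\item[(ii)] If the scheme is SSP, there are $f\in\F_{L/\kappa,L}$ and $X_0\ne0$ such that
\[
\|X_n\|\ge c\,e^{-Cn/\kappa}\|X_0\|\qquad\text{for all }(h_0,\dots,h_{n-1})\in[0,\infty)^n .
\]
\item[(iii)] A constant learning rate $c/L$ gives $f(X_n)\le CL\|X_0\|^2/n$ on $\F_{0,L}$, and $\|X_n\|\le e^{-cn/\kappa}\|X_0\|$ on $\F_{L/\kappa,L}$.
\end{enumerate}
\end{theorem}

Part (iii) is the usual descent argument, which we include for completeness.

\begin{proof}[Proof of (iii)]
Let $L=1$, $h\le1$ and $g=\nabla f(X)$, so that $\|g\|^2\le2f(X)$. Induction on $j$ gives $\|\nabla f(Y_j)-g\|\le\|Y_j-X\|\le Ch\|g\|$. Hence $f(X^+)\le f(X)-(h-Ch^2)\|g\|^2$. By convexity,
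\[
\langle\nabla f(Y_j),X\rangle\ge f(Y_j)-Ch\|g\|^2\ge f(X)-Ch\|g\|^2 .
\]
As $b\ge0$, it follows that $\|X^+\|^2\le\|X\|^2-(2h-Ch^2)f(X)$. For a small constant $h$ we thus have $f(X^+)\le f(X)$ and $\|X^+\|^2\le\|X\|^2-hf(X)$. Summing gives $nhf(X_n)\le\|X_0\|^2$. In the strongly convex case use $f(X)\ge\|X\|^2/(2\kappa)$.
\end{proof}

We prove (i) and (ii) together in the next two subsections. By scaling we take $L=5$, with $\mu=0$ for (i) and $\mu=5/\kappa\le1$ for (ii). Recall that $p\ge2$, and put
\[
\eta=\tfrac14\min\{c_j:c_j>0\}\le\tfrac14,\qquad E(t)=\int_0^te^{-\mu u}du\le t .
\]

\subsection{A chain that amplifies long steps}

We begin with a comparison principle for short steps. Suppose that one component of $-\nabla f$ has the form $-\mu y+g$, where $y$ is the corresponding coordinate. Let $y_j$ and $g_j$ be their values at stage $j$, and put $z=\mu h$. Solving \eqref{rk} for the $y_j$ gives
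\begin{equation}\label{scalar}
y_j=R_j(z)y+h\sum_{k<j}a_{jk}(z)g_k,\qquad y^+=R(z)y+h\sum_kb_k(z)g_k,
\end{equation}
where $R_j(z)=1-z(A(z)\one)_j=1-c_jz+O(z^2)$.

If $\mu>0$, define effective lengths $\hat h,\hat h_j$ by $R(z)=e^{-\mu\hat h}$ and $R_j(z)=e^{-\mu\hat h_j}$. Then $\hat h=h(1+O(z))$ and $\hat h_j=h(c_j+O(z))$. As the scheme is SSP and $c_j\le1$, there is $z_0\in(0,\frac12]$, depending only on the scheme, such that for $z\le z_0$ these lengths are defined and
\begin{equation}\label{short}
A(z)\ge0,\qquad b(z)\ge0,\qquad 0\le\hat h\le2h,\qquad0\le\hat h_j\le\hat h+\eta h .
\end{equation}
If $\mu=0$, put $\hat h=h$, $\hat h_j=c_jh$ and $z_0=\frac12$. Then $z=0$ and \eqref{short} holds for every $h$.

Consider consecutive steps with $\mu h\le z_0$. The \emph{date} of an iterate is the sum $t$ of the effective lengths of the preceding steps in this sequence. Stage $j$ of the next step has date $t+\hat h_j$.

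\begin{lemma}\label{lem:comp}
Suppose that $y$ starts from $y^0$. Consider a stage or iterate of date $t$. If $g\ge\bar g$ at all earlier stages, for a constant $\bar g\in\R$, then at this point
\[
y\ge e^{-\mu t}y^0+\bar gE(t).
\]
Equality holds if $g=\bar g$ at all earlier stages.
\end{lemma}

\begin{proof}
All coefficients in \eqref{scalar} are nonnegative. By definition, $h(A(z)\one)_j=E(\hat h_j)$ and $h\,b(z)^T\one=E(\hat h)$. The claim follows by induction on the steps from $E(t+t')=e^{-\mu t'}E(t)+E(t')$.
\end{proof}

Now fix $H\ge1$, an integer $m\ge0$ and numbers $t_0,\dots,t_m\ge1$. Define
\begin{equation}\label{JG}
J_0=1,\qquad G_i=\frac{J_ie^{-\mu t_i}}{4t_i},\qquad J_{i+1}=\frac\rho2H^pG_ie^{-\mu t_i}=\frac{\rho H^pe^{-2\mu t_i}}{8t_i}\,J_i .
\end{equation}
The \emph{chain} with these parameters is the following function of $x=(x_0,\dots,x_{pm+1})$:
\[
F(x)=\frac\mu2\|x\|^2+\sum_{l=0}^{pm}\phi_l(x_l-x_{l+1}),
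\]
where $\phi_l(0)=0$ and
\[
\phi_l'(u)=\begin{cases}
\min(u_+,G_i)&\text{if }l=pi,\\
(u-G_iE(t_i))_+&\text{if }l=pi+1,\\
u_+&\text{otherwise.}
\end{cases}
\]
The third case does not occur for the Heun scheme. Each $\phi_l$ is nonnegative and convex with $1$-Lipschitz derivative, and the difference operator has norm at most $2$. So $F\in\F_{\mu,5}$. With the forces $w_l=\phi_l'(x_l-x_{l+1})\ge0$ and $w_{-1}=w_{pm+1}=0$, we have
\begin{equation}\label{force}
-\partial_lF=-\mu x_l+w_{l-1}-w_l .
\end{equation}

Call a step \emph{long} if $h\ge H$ and \emph{short} otherwise.

\begin{lemma}\label{lem:chain}
Let $\mu H\le z_0$. Suppose that exactly $m$ of the $n$ steps are long. They separate $m+1$ runs of short steps, possibly empty. Let $S_0,\dots,S_m$ be the total effective lengths of these runs, and assume
\begin{equation}\label{match}
S_i+\eta H\le t_i\quad(i\le m),\qquad t_i\le S_i+2\eta H\quad(i<m).
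\end{equation}
Then the scheme applied to $F$ from $X_0=(1,0,\dots,0)$ satisfies
\[
\|X_n\|\ge\tfrac13J_me^{-\mu t_m},\qquad\text{and}\qquad F(X_n)\ge\frac{J_m^2}{16t_m}\ \text{ if }\mu=0.
\]
\end{lemma}

\begin{proof}
We show by induction on $i$ that, at the start of run $i$,
\begin{equation}\label{inv}
x_{pi}\ge J_i\quad\text{and all coordinates of index greater than $pi$ vanish.}
\end{equation}
This holds for $i=0$. Assume it for $i$, and put $l=pi$.

\emph{The short steps.} By \eqref{short} and \eqref{match}, all dates in the run lie in $[0,t_i]$. We claim that at all its stages and iterates, $w_l=G_i$ and the forces of higher index vanish. Suppose this is true at all stages of the run that precede a given point, of date $t$. We apply Lemma~\ref{lem:comp} to \eqref{force}, using only $w_{l-1}\ge0$ about the lower part of the chain. At the given point, the coordinates beyond $l+1$ vanish, and
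\[
x_{l+1}=G_iE(t),\qquad x_l\ge J_ie^{-\mu t}-G_iE(t).
\]
Therefore
\begin{equation}\label{margin}
x_l-x_{l+1}\ge J_ie^{-\mu t_i}-2G_it_i=2G_it_i\ge G_i ,
\end{equation}
so $w_l=G_i$. Since $x_{l+1}\le G_iE(t_i)$, the higher forces vanish. This proves the claim.

\emph{The long step.} Let $i<m$ and let $h\ge H$ be the next learning rate. At the end of the run $x_{l+1}=G_iE(S_i)$, and
\[
V:=-\partial_{l+1}F=G_i-\mu G_iE(S_i)=G_ie^{-\mu S_i}.
\]
The distance from $x_{l+1}$ to the threshold of $\phi_{l+1}$ is
\begin{equation}\label{gap}
G_i\big(E(t_i)-E(S_i)\big)\le2\eta HV\le\tfrac12c_jhV\qquad\text{whenever }c_j>0.
\end{equation}

Define the \emph{depth} of stage $j$ as the largest $r$ with $(A^r\one)_j>0$. It is at most $p-1$ by \eqref{nil}. If $a_{jk}>0$, then stage $k$ has smaller depth than stage $j$. We claim that at a stage $j$ of depth $r$,
\begin{equation}\label{depth}
-\partial_{l+r+1}F\ge\tfrac12h^r(A^r\one)_jV,\qquad \partial_{l'}F=0\quad(l'>l+r+1).
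\end{equation}
A stage of depth $0$ equals the current iterate, so \eqref{depth} holds for $r=0$. Let $r\ge1$ and assume \eqref{depth} at smaller depths. The coordinates of $Y_j$ beyond $l+r$ then vanish. This gives the second assertion, and also $-\partial_{l+r+1}F=w_{l+r}$ at $Y_j$.

If $r=1$, the coordinate $x_{l+1}$ has moved by exactly $hc_jV$. By \eqref{gap}, $w_{l+1}\ge\frac12hc_jV$. If $2\le r\le p-1$, only stages of depth $r-1$ contribute to $x_{l+r}$, and $(A^{r-1}\one)_k=0$ at stages $k$ of smaller depth. Hence
\[
w_{l+r}=(x_{l+r})_+\ge h\sum_ka_{jk}\cdot\tfrac12h^{r-1}(A^{r-1}\one)_kV=\tfrac12h^r(A^r\one)_jV .
\]
This proves \eqref{depth}.

The same computation with the weights $b_k$ describes the new iterate. Its coordinates beyond $l+p$ vanish, and $x_{l+p}\ge\frac12h^p\rho V\ge J_{i+1}$. This is \eqref{inv} for $i+1$.

\emph{The last iterate.} By \eqref{margin}, the point $X_n$ satisfies
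\[
x_{pm}-x_{pm+1}\ge2G_mt_m=\tfrac12J_me^{-\mu t_m}.
\]
This gives the bound on $\|X_n\|$, since $2\sqrt2<3$. If $\mu=0$, then
\[
F(X_n)\ge\phi_{pm}(2G_mt_m)\ge G_m^2t_m=\frac{J_m^2}{16t_m}.\qedhere
\]
\end{proof}

\subsection{One loss for all learning rates}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Given finitely many $F_\sigma\in\F_{\mu,5}$, unit starting vectors $\xi_\sigma$ and weights $\theta_\sigma>0$, define on the product of their spaces
\[
f\big((x^\sigma)_\sigma\big)=\sum_\sigma\theta_\sigma^2F_\sigma(x^\sigma/\theta_\sigma),\qquad X_0=(\theta_\sigma\xi_\sigma)_\sigma .
\]
Then $f\in\F_{\mu,5}$. For any learning rates, block $\sigma$ of the trajectory is $\theta_\sigma$ times the trajectory of $F_\sigma$ from $\xi_\sigma$. It therefore suffices to keep $\|X_0\|^2=\sum\theta_\sigma^2$ bounded and to find, for each sequence of learning rates, one block with a large error.

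\emph{The blocks.} Put
\[
H_0=\frac{8\cdot36^2}{\rho\eta^2},\qquad H_r=8^rH_0,\qquad T=36nH_0 .
\]
We include the following blocks.
\begin{enumerate}
\item[(a)] If $\mu=0$: the chain with $m=0$ and $t_0=T$, which does not depend on $H$. Its weight is $1$.
\item[(b)] If $\mu>0$: the quadratic of Lemma~\ref{lem:quad}(a) for the uniform measure on $[\mu,2\mu]$. Its weight is $1$.
\item[(c)] For all integers $r\ge0$ and $m\ge1$ with $16^r\le16n$, and all positive integers $q_0,\dots,q_{m-1}$ with sum at most $36n/\eta$: the chain with
\[
H=H_r,\qquad t_i=q_i\eta H_r\quad(i<m),\qquad t_m=T.
\]
Its weight is $\theta=2^{-r}\prod_{i<m}(2q_i)^{-1}$.
\end{enumerate}
The weights are square summable, in the manner of Kraft's inequality:
\[
\|X_0\|^2\le1+\sum_{r\ge0}4^{-r}\sum_{m\ge1}(\pi^2/24)^m<3 .
\]

\emph{Choice of a scale.} Now let the learning rates be arbitrary, and let $M(u)$ be the number of $k$ with $h_k\ge u$. Call $r\ge0$ \emph{crowded} if $M(H_r)\ge16^{-r}n$. If no $r'<r$ is crowded, then
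\begin{equation}\label{mass}
\sum_k\min(h_k,H_r)=\int_0^{H_r}M(u)\,du\le nH_0+\sum_{r'<r}H_{r'+1}16^{-r'}n\le17nH_0 .
\end{equation}

\emph{Case 1: some crowded $r$ satisfies $\mu H_r\le z_0$.} Take the smallest one, and put $H=H_r$ and $m=M(H)\ge16^{-r}n$. If $r\ge1$, then $1\le m\le M(H_{r-1})<16^{1-r}n$. So in all cases $16^r\le16n$ and $H\le8nH_0$.

Define the $S_i$ as in Lemma~\ref{lem:chain}. By \eqref{short} and \eqref{mass}, $\sum_iS_i\le34nH_0$. In particular $S_m+\eta H\le T$. Choosing $q_i=\lceil S_i/(\eta H)\rceil+1$ for $i<m$ then gives \eqref{match}. Moreover
\begin{equation}\label{sumq}
\sum_{i<m}q_i\le2m+\frac{34\cdot8^{-r}n}\eta\le\frac{36}\eta\min(n,\,2^rm).
\end{equation}
So this chain is one of the blocks (c).

We estimate $\theta J_m$ from \eqref{JG}, using $H^{p-1}\ge H$, $1/\eta\ge4$ and $e^{-4\eta\mu H}\ge\frac12$:
\[
\theta J_m=2^{-r}\prod_{i<m}\frac{\rho H^{p-1}e^{-2\mu t_i}}{16\eta\,q_i^2}\ge2^{-r}e^{-2\mu T}\prod_{i<m}\frac{\rho H}{8q_i^2}.
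\]
By \eqref{sumq} and the inequality of arithmetic and geometric means,
\[
\prod_{i<m}\frac{\rho H}{8q_i^2}\ge\Big(\frac{\rho\,8^rH_0\,\eta^2}{8\cdot36^2\cdot4^r}\Big)^m=2^{rm}\ge2^r .
\]
Thus $\theta J_m\ge e^{-2\mu T}$. Lemma~\ref{lem:chain} gives $\|X_n\|\ge\frac13e^{-3\mu T}$, and $f(X_n)\ge1/(16T)$ if $\mu=0$.

\emph{Case 2: there is no such $r$, and $\mu=0$.} Then no scale is crowded, and \eqref{mass} gives $\sum_kh_k\le17nH_0$. Lemma~\ref{lem:chain} applies to block (a) with $H=18nH_0$. Again $f(X_n)\ge1/(16T)$.

\emph{Case 3: there is no such $r$, and $\mu>0$.} Apply \eqref{mass} to the first $r$ with $\mu H_r>z_0$. This gives $\sum_k\min(\mu h_k,z_0)\le\mu T$. By Lemma~\ref{lem:quad}(b) and the expansion $\psi(t)=-t+O(t^2)$ at zero,
\[
\int_1^2\psi(zu)\,du\ge-C\min(z,z_0)\qquad(z\ge0).
\]
So block (b) gives $\|X_n\|\ge e^{-C\mu T}$.

Since $T=36nH_0$ and $\|X_0\|^2<3$, the three cases prove (i) and (ii).
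\end{proof}

\begin{remark}\upshape
The theorems have the following consequences.
\begin{enumerate}
\item Zero learning rates are allowed, so each lower bound holds for all of $X_0,\dots,X_n$. Returning the best iterate does not help.
\item Two gradient steps with the same learning rate $h/2$ form the SSP scheme with $a_{21}=b_1=b_2=\frac12$ and $R(z)=(1-z/2)^2$. Here $\alpha=\frac12$. If the learning rate may change only at every second step, gradient descent therefore keeps its full acceleration on quadratics and loses all of it on convex losses.
\item A scheme of order at least two has $\log R(z)=-z+O(z^3)$, hence $\sum_jz_j^{-2}=0$. Its roots cannot all be real, so $\alpha>\frac12$ in Theorem~\ref{thm:quad}. Within that theorem, second order accuracy excludes the Chebyshev rate.
\item The midpoint scheme has $\alpha=2/3$. The extragradient scheme has $R(z)=1-z+z^2$ and $\alpha=3/4$. For the classical fourth order scheme, a numerical solution of \eqref{alpha} gives $\alpha\approx0.71$. All three are nonnegative, so their optimal rate on convex losses is $1/n$.
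\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:disc}

The bounds are worst-case statements without a restriction on the dimension. The loss of Theorem~\ref{thm:main} has $e^{O(n)}$ variables, because it serves all learning rates at once. Against a schedule fixed in advance, one block with at most $pn+2$ variables is enough. The upper bounds assume exact gradients.

For the Heun scheme, all four entries of Table~\ref{tab} are settled. For other schemes two cases remain open. We have not proved Theorem~\ref{thm:main}(i) when some coefficient is negative or some node exceeds $1$. We have not proved part (ii) for nonnegative schemes that are not SSP, such as the classical fourth order scheme. In both cases the obstacle is the failure of \eqref{short}.

The results support the decision in \cite{at} to use the Heun step only for calibration. They do not show that SGD-G2 accelerates. They do show that, among nonnegative Runge-Kutta schemes, the Euler update is the only one whose worst-case order on convex losses can be improved by choosing the learning rates. The quadratic model does not reveal this, since on it the Heun scheme accelerates too.

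\end{document}
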